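\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\proofbutton}[1]{\hyperref[proof:#1]{\textnormal{\footnotesize\textsf{[proof $\to$]}}}}

\title[A law of robustness without noise]{A law of robustness without noise for two-layer networks with arbitrary weights}
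\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The law of robustness says that a two-layer network needs more neurons to fit \emph{noisy} labels smoothly than to fit them at all. It was conjectured by Bubeck, Li and Nagaraj, and proved up to logarithms by Bubeck and Sellke for polynomially bounded weights and by Shmalo for ReLU networks with arbitrary weights. The overparameterization it demands is a factor of about $d$, the input dimension. For noiseless labels these theorems say nothing.

We prove that on noiseless labels the price of robustness can be nearly exponential in $d$. Inputs are uniform on the unit sphere. For all $A\ge1$ and $\eta>0$ we construct a bounded target, of constant variance and of the least possible Lipschitz order $\sqrt d$, which ReLU networks of polynomial width approximate to any fixed accuracy. Yet every two-layer network of width $m\le\exp(d^{1-\eta})$ that predicts it noticeably better than a constant has the following defect, whatever its activation and weights. Almost every input admits a perturbation of norm at most
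\[
d^{\eta}\sqrt{\frac{\log m}{d}}
\]
that changes the output by more than $d^A$. This radius is sharp up to a factor $d^{\eta+o(1)}$. It follows that the $\sqrt{n/m}$ law holds on these clean labels, up to a logarithm, until it reaches $d^A$. Depth removes the obstruction: for every target of this smoothness, a second hidden layer of two neurons gives a globally robust network of polynomial size.

The main ingredient is a bounded function on $\{-1,1\}^\ell$ that has constant Fourier weight at a constant level, but negligible correlation with every bounded polynomial of degree $\ell^{1-\delta}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Must a network be larger in order to be robust? Bubeck, Li and Nagaraj \cite{BLN} posed this question for the class
\begin{equation}\label{eq:class}
\NN_m=\Bigl\{F(x)=\sum_{k=1}^m a_k\,\psi(\inn{w_k}{x}+b_k)+\inn{w_0}{x}+c\Bigr\}
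\end{equation}
of two-layer networks with $m$ neurons and unrestricted weights. (We include an affine term, following \cite{Shmalo}.) They conjectured that fitting $n$ random labels on the sphere forces $\Lip(F)\gtrsim\sqrt{n/m}$. Bubeck and Sellke \cite{BS} proved this up to logarithms, for very general models with polynomially bounded parameters. Shmalo \cite{Shmalo} removed the bound on the weights for piecewise-linear activations, by showing that the realized function controls the coefficients of a canonical representation. For log-concave inputs see \cite{Peter}.

All of these results concern the memorization of noise. Their hypothesis is a training error below $\EE\operatorname{Var}(y\mid x)$, and it cannot be met when $y$ is a function of $x$. They also describe a mild phenomenon: about $n/d$ neurons fit the data, and about $n$ neurons fit it robustly. Bubeck and Sellke raise the noiseless case in \cite[Section~1.1]{BS}, and expect that a law there would have to involve the learning algorithm. They also ask how training error and Lipschitz constant relate to robustness at test time. The dependence of the law on the data is among the open problems of \cite{BLN}.

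This paper gives a noiseless law for two-layer networks that involves no algorithm and no unproved assumption. It holds under the uniform distribution of the original conjecture, for a target as smooth as isoperimetry permits. It exhibits a gap between polynomial and nearly exponential width, and it determines the tradeoff between width and robust radius.

Exponential costs of robustness were known in other settings. Nakkiran \cite{Nakkiran} obtained one under an average-case hardness assumption, for a distribution that leaks the label through a small feature. Bubeck, Lee, Price and Razenshteyn \cite{BLPR} obtained one for statistical query algorithms. Li, Jin, Zhong, Hopcroft and Wang \cite{Li} obtained one by counting, for specially chosen distributions on which no small network of any depth is robust. In the depth separations of \cite{ES,Daniely,BGO}, small two-layer networks cannot approximate the target at all. Our target is easy to approximate at depth two, and easy to approximate robustly at depth three. Only the combination of robustness and depth two is expensive.

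\subsection{Standing notation and conventions}
\begin{itemize}
\item $\mu$ is the uniform probability measure on $\Sd$, $d\ge3$. For functions on $\Sd$, $\|\cdot\|_p$ and $\inn\cdot\cdot$ refer to $\mu$, and $\|\cdot\|_\infty$ is the supremum norm.
\item $\Lip_E(F)$ is the Euclidean Lipschitz constant on $E$, and $\Lip=\Lip_{\Sd}$. The cap $\{x'\in\Sd:\|x'-x\|\le r\}$ is written $B(x,r)$.
\item $\RR_m$ is the set of sums $\sum_{k\le m}G_k(\inn{u_k}{x})$ with $u_k\in\Sd$ and arbitrary bounded Borel profiles $G_k:[-1,1]\to\R$. Thus $\NN_m\subset\RR_{m+1}$ for every locally bounded Borel activation, even one that depends on the data or on the neuron.
\item A \emph{regular target} is a function $f:\Sd\to[-1,1]$ with $\Lip(f)\le\sqrt d$. By the Poincar\'e inequality $\operatorname{Var}f\le\Lip(f)^2/(d-1)$, so no function of constant variance has a Lipschitz constant of smaller order.
\item $c,C$ are positive absolute constants. ``Large'' means larger than a threshold depending only on the parameters already fixed.
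\end{itemize}
We use L\'evy's inequality \cite[Ch.~5]{Vershynin}: if $\phi$ is $1$-Lipschitz on $\Sd$, then
\begin{equation}\label{eq:levy}
\mu\bigl(|\phi-\EE\phi|\ge t\bigr)\le2e^{-cdt^2}\qquad(t\ge0).
\end{equation}

\subsection{The result}

\begin{theorem}[Noiseless law]\label{thm:main}
For all $A\ge1$ and $\eta\in(0,1)$ there is $v_0>0$ such that, for all large $d$, there is a regular target $f$ of mean zero and variance $v\ge v_0$ with the following property. Let $2\le m\le\exp(d^{1-\eta})$, and let $F\in\RR_m$ satisfy
\[
\|F-f\|_2^2\le v-\frac1d .
\]
Then for every $x$ outside a set of measure $1/d$ there is $x'\in\Sd$ with
\[
\|x'-x\|\le d^{\eta}\sqrt{\frac{\log m}{d}}\qquad\text{and}\qquad|F(x')-F(x)|\ge2d^A .
\]
In particular $\Lip(F)\ge d^A$.
\end{theorem}
\proofbutton{main}

The zero function has squared error $v$, so the hypothesis asks only for a slight advantage over a constant. The next theorem, with $r=0$, shows that polynomial width already gives any fixed accuracy. For general $r$ it matches Theorem~\ref{thm:main}.

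\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $f$ be a regular target, $\eps\in(0,1)$ and $r\in[0,2]$. There is a two-layer ReLU network $F$ of width at most $d^{C\eps^{-4}(1+r^2d)}$ such that $\|F-f\|_2\le\eps$ and, for every $x$ outside a set of measure $\eps$,
\[
\sup_{B(x,r)}|F|\le2,\qquad\Lip_{B(x,r)}(F)\le2\sqrt d .
\]
\end{theorem}
\proofbutton{upper}

\begin{corollary}[Width against radius]\label{cor:radius}
Fix $A\ge1$ and $\alpha\in(0,\frac12]$, and put $r=d^{\alpha-1/2}$. Let $M_d(\eps)$ be the least $m\ge2$ such that every regular target is within $\eps$ in $L^2$ of some $F\in\RR_m$ with $\Lip_{B(x,r)}(F)\le d^A$ on a set of $x$ of measure at least $\frac12$. For every $\eta>0$ and every sufficiently small fixed $\eps>0$,
\[
\exp\bigl(d^{2\alpha-\eta}\bigr)\le M_d(\eps)\le\exp\bigl(d^{2\alpha+\eta}\bigr)\qquad\text{for all large }d.
\]
\end{corollary}
\proofbutton{radius}

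In short, robustness at radius $r$ costs about $\exp(r^2d)$ neurons. One more layer replaces all of this width.

\begin{theorem}[Two more neurons]\label{thm:depth}
Let $f$ be a regular target and $\eps\in(0,1)$. There is a ReLU network $F$ with two hidden layers, of widths at most $d^{C/\eps^2}$ and $2$, such that
\[
\|F-f\|_2\le\eps,\qquad\Lip(F)\le C\eps^{-6}\sqrt d .
\]
\end{theorem}
\proofbutton{depth}

Combined with the entropy bound of \cite{Shmalo}, our estimate gives the law in its original form. The variance of the labels takes the place of the noise level.

\begin{corollary}[The $\sqrt{n/m}$ law on clean labels]\label{cor:sample}
Let $A,\eta,f,v$ be as in Theorem~\ref{thm:main}, with $d$ large. Let $2\le m+1\le\exp(d^{1-\eta})$, $\eps\in[1/d,v]$, $\delta\in(0,1)$ and $n\ge C\eps^{-2}\log(8/\delta)$. Draw $x_1,\dots,x_n$ independently from $\mu$ and put $y_i=f(x_i)$. With probability at least $1-\delta$, every ReLU network $F\in\NN_m$ with $\frac1n\sum_i(F(x_i)-y_i)^2\le v-\eps$ satisfies
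\[
\Lip(F)\ge c\min\Bigl\{d^A,\ \eps\sqrt{\frac{n}{m\log(8mnd/(\eps\delta))}}\Bigr\}.
\]
\end{corollary}
\proofbutton{sample}

By Theorem~\ref{thm:upper} and Markov's inequality, a single network of polynomial width fits these labels to any fixed accuracy, for any $n$, with any fixed confidence. A robust fit needs a width that grows almost linearly in $n$, until it reaches $\exp(d^{1-\eta})$.

\subsection{Guide to the results}
All proofs are in Appendix~\ref{app:proofs}.
\begin{itemize}
\item \ref{thm:cube}: a function on the cube hidden from bounded polynomials. \proofbutton{cube}
\item \ref{lem:hole}--\ref{lem:survive}: the Markov operator that produces it. \proofbutton{hole}
\item \ref{lem:smooth}, \ref{lem:degree}: from arbitrary ridge sums to low-degree polynomials. \proofbutton{smooth}
\item \ref{lem:target}, \ref{prop:corr}: the target and its correlation with networks. \proofbutton{target}
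\item \ref{lem:relu}: from polynomials to ReLU networks, with control of the gradient. \proofbutton{relu}
\end{itemize}

\subsection{The idea of the proof}

A regular target is close in $L^2$ to a polynomial of constant degree, so it is easy to approximate. That polynomial may be huge on a set of small measure. The question is whether a two-layer network can keep its typical values and suppress the huge ones.

Section~\ref{sec:sphere} turns this into a question about degree. As in \cite{Shmalo}, we ignore the given weights and extract bounded coefficients from the realized function. In place of kinks we use rank, which works for every activation. After smoothing, a sum of $m$ ridge functions is a matrix of rank $m\cdot\mathrm{poly}(d)$ in two groups of coordinates. A matrix of low rank and bounded Frobenius norm has bounded nuclear norm. The pattern matrix method of Sherstov \cite{Sherstov} then yields a polynomial of degree about $\log m$ on a Boolean cube, and this polynomial is bounded if the network is.

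It remains to find a function on $\{-1,1\}^\ell$ that correlates with a polynomial of constant degree but with no \emph{bounded} polynomial of degree $\ell^{1-\delta}$. The classical argument, through Bernstein's inequality for approximate counting \cite{NW}, stops at degree about $\sqrt\ell$. Section~\ref{sec:cube} passes this point by iteration, in the spirit of Bun and Thaler's worst-case lower bounds for $\mathrm{AC}^0$ \cite{BT}. We need hardness under the uniform distribution, and we must preserve low-degree structure, so our iteration step is different. It is a Markov operator built from a random rotation. On bounded polynomials it divides the degree by a power of $\ell$, up to a negligible error. Its adjoint keeps constant Fourier weight at a constant level. A constant number of steps therefore erases every bounded polynomial of degree $\ell^{1-\delta}$, and does not erase the signal.

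\section{A function hidden from bounded polynomials}\label{sec:cube}

For $h:\{-1,1\}^\ell\to\R$ write $h=\sum_S\hat h(S)\chi_S$, with $\chi_S(w)=\prod_{a\in S}w_a$, and put $W_D(h)=\sum_{|S|=D}\hat h(S)^2$. Expectations over the cube are uniform. We identify $h$ with its multilinear extension
\begin{equation}\label{eq:ext}
h(z)=\EE_w\Bigl[h(w)\prod_{a=1}^\ell(1+w_az_a)\Bigr],
\end{equation}
which is bounded by $\|h\|_\infty$ on $[-1,1]^\ell$.

\begin{theorem}\label{thm:cube}
For all $\delta\in(0,1)$ and $B\ge1$ there are an integer $D\ge1$ and $\beta>0$ such that, for all large $\ell$, there is $h:\{-1,1\}^\ell\to[-1,1]$ with $\EE h=0$, $W_D(h)\ge\beta$, and
\[
|\EE[h\Phi]|\le\ell^{-B}\|\Phi\|_\infty\qquad\text{whenever }\deg\Phi\le\ell^{1-\delta}.
\]
\end{theorem}
\proofbutton{cube}

\subsection{The operator}
Fix $\delta\in(0,1)$ and an integer $k\ge1$. Let $\gamma$ be the standard Gaussian measure on $\R^2$, and put $g(y)=\cos(k\arg y)$. The function $g$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$, since these contain only angular frequencies below $k$. Write points of $\R^{2\ell}$ as $y=(y_1,\dots,y_\ell)$ with $y_a\in\R^2$. Given $\lambda\in(0,1]$ and an $\ell\times2\ell$ matrix $U$ with orthonormal rows, define
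\begin{equation}\label{eq:P}
(P\Phi)(w)=\int\Phi\bigl(\sin(\lambda Uy)\bigr)\prod_{a=1}^\ell\bigl(1+w_ag(y_a)\bigr)\,\gamma(dy_a),
\end{equation}
where the sine acts coordinatewise.

This is a Markov operator on the cube. Given $w$, draw each $y_a$ from $(1+w_ag)\gamma$, and then draw independent signs with means $\sin(\lambda(Uy)_j)$. If $w$ is uniform, then $y$ and $Uy$ are standard Gaussian, so the new signs are uniform too. Hence the adjoint $P^*$ is also Markov, and it preserves means.

\subsection{Bounded polynomials lose degree}

\begin{lemma}[Spectral hole]\label{lem:hole}
There is $C_k$ such that for every $\theta\in(0,1]$ there is a real signed measure $\kappa$ on $\R^2$ with
\[
\|\kappa-g\gamma\|_{\mathrm{TV}}\le C_k\theta^k,\qquad\hat\kappa(\xi):=\int e^{i\inn\xi y}\,\kappa(dy)=0\quad\text{for }\|\xi\|\le\theta .
\]
\end{lemma}
\proofbutton{hole}

Call $U$ \emph{spreading} if the following holds for every integer $s\le\ell^{1-\delta}$ and every $\zeta\in\{-1,0,1\}^\ell$ with at most $s$ nonzero entries: the vector $\xi=U^\top\zeta\in(\R^2)^\ell$ has at most $s\ell^{-\delta/2}$ components with $\|\xi_a\|>\ell^{-\delta/5}$. This is an uncertainty principle of the kind used in compressed sensing \cite{CT}.

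\begin{lemma}[Random rotations spread]\label{lem:spread}
If $U$ consists of the first $\ell$ rows of a Haar-distributed element of $O(2\ell)$, then $U$ is spreading with probability tending to $1$ as $\ell\to\infty$.
\end{lemma}
\proofbutton{spread}

\begin{lemma}[Degree contraction]\label{lem:contract}
If $U$ is spreading, there is a linear operator $\widetilde P$ on functions on the cube such that
\[
\|P-\widetilde P\|_{\infty\to\infty}\le\bigl(1+C_k\ell^{-k\delta/5}\bigr)^\ell-1,
\]
and $\deg\widetilde P\Phi\le\ell^{-\delta/2}\deg\Phi$ whenever $\deg\Phi\le\ell^{1-\delta}$.
\end{lemma}
\proofbutton{contract}

\subsection{Low-degree weight survives}

\begin{lemma}[Survival]\label{lem:survive}
For every integer $D\ge1$ and every $\beta>0$ there are $\lambda\in(0,1]$ and $\beta'>0$, depending only on $k,D,\beta$, such that the following holds for all large $\ell$. For every $h:\{-1,1\}^\ell\to[-1,1]$ with $W_D(h)\ge\beta$, there is a spreading $U$ for which $W_{kD}(P^*h)\ge\beta'$.
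\end{lemma}
\proofbutton{survive}

\section{From the cube to the sphere}\label{sec:sphere}

\subsection{Ridge sums and degree}
For an integer $N\ge1$ let
\[
K_NF(x)=c_N\int(1+\inn xy)^NF(y)\,\mu(dy),
\]
with $c_N$ chosen so that $K_N1=1$. This is a self-adjoint Markov operator.

\begin{lemma}[Smoothing]\label{lem:smooth}
We have $\|f-K_Nf\|_\infty\le\Lip(f)\sqrt{2d/N}$. If $F\in\RR_m$, then $K_NF$ belongs to $\RR_m$, with profiles that are polynomials of degree at most $N$.
\end{lemma}
\proofbutton{smooth}

A \emph{block of size $\ell$} is a list of $4\ell$ distinct coordinates of $\R^d$, which we label $s_1,\dots,s_{2\ell},t_1,\dots,t_{2\ell}$. Its \emph{features} are
\[
q_a(x)=\frac14\sum_{i\in\{2a-1,2a\}}\sin(\sqrt d\,s_i)\sin(\sqrt d\,t_i),\qquad a=1,\dots,\ell .
\]
They satisfy $|q_a|\le\frac12$. Negating $s_{2a-1}$ and $s_{2a}$ preserves $\mu$, negates $q_a$, and fixes the other features. So for each $w\in\{-1,1\}^\ell$,
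\[
\rho_w(x)=\prod_{a=1}^\ell\bigl(1+w_aq_a(x)\bigr)
\]
is a probability density with respect to $\mu$, and it is bounded by $2^\ell$.

\begin{lemma}[Degree reduction]\label{lem:degree}
Let $F\in\RR_m$ have polynomial profiles of degree at most $N$. Let $G:\Sd\to[-1,1]$ be a Borel function of the coordinates outside the block, and put $\Psi(w)=\int FG\rho_w\,d\mu$. Then for every $s\ge0$,
\[
\sum_{|S|>s}|\hat\Psi(S)|\le4^{-s}\sqrt{m(N+1)}\,\|F\|_2 .
\]
\end{lemma}
\proofbutton{degree}

\subsection{The target}
Fix $A\ge1$ and $\eta\in(0,1)$. Put
\[
J=\lceil4/\eta\rceil,\qquad\ell_j=\lfloor d^{j/J}/8\rfloor\quad(j=1,\dots,J).
\]
For large $d$ we have $4\sum_j\ell_j\le d$, so there are disjoint blocks of sizes $\ell_1,\dots,\ell_J$. Let $q^{(j)}$ be the feature vector of the $j$th block. Let $h_j$ be given by Theorem~\ref{thm:cube} with $\ell=\ell_j$, $\delta=1/J$ and $B=2J(A+2)$. The target is
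\begin{equation}\label{eq:target}
f(x)=\prod_{j=1}^Jh_j\bigl(q^{(j)}(x)\bigr).
\end{equation}
Each factor handles one range of widths. Because they are multiplied, any correlation with $f$ involves all of them.

\begin{lemma}\label{lem:target}
For large $d$, the function \eqref{eq:target} is a regular target with mean zero and variance at least some $v_0(A,\eta)>0$.
\end{lemma}
\proofbutton{target}

\begin{proposition}[Correlation requires large values]\label{prop:corr}
Let $d$ be large and $2\le m\le\exp(d^{1-\eta})$. There is $\ell$ with $d^{2/J}\log m\le\ell\le d^\eta\log m$ such that, for every $F\in\RR_m$ and $T\ge0$,
\[
|\inn Ff|\le d^{-A-2}\Bigl(T+3\|F\|_2+2^\ell\|F\|_2\,\mu(|F|>T)^{1/2}\Bigr).
\]
In particular $|\inn Ff|\le4d^{-A-2}\|F\|_\infty$.
\end{proposition}
\proofbutton{corr}

\section{Robust approximants}\label{sec:upper}

Both upper bounds first construct polynomials and then apply the following lemma.

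\begin{lemma}[Polynomials as ReLU networks]\label{lem:relu}
Let $p$ be a polynomial of degree at most $D$, where $D\ge1$, and let $\alpha\in(0,1)$. There is a two-layer ReLU network $F$, with no linear term and of width at most $d^{CD}(1+\|p\|_1)/\alpha$, such that $\|p-F\|_\infty+\Lip(p-F)\le\alpha$.
\end{lemma}
\proofbutton{relu}

We use standard facts about spherical harmonics \cite{AH}. Those of degree $j$ are eigenfunctions of $-\Delta$ with eigenvalue $\lambda_j=j(j+d-2)$. We write $\Pi_{\le D}$ for the projection onto degrees at most $D$, and $\Pi_{>D}$ for its complement. Note that $\lambda_j\ge Dd$ for $j>D\ge1$.

The heat semigroup $H_t=e^{t\Delta}$ satisfies
\begin{equation}\label{eq:heat}
\|\nabla H_t\phi\|\le H_t\|\nabla\phi\|,\qquad(H_t\phi)^2(x')\le e^{\operatorname{dist}(x,x')^2/(2t)}\,H_t(\phi^2)(x).
\end{equation}
Here $\nabla$ is the spherical gradient and $\operatorname{dist}$ is geodesic distance. These are the Bakry--\'Emery gradient bound and Wang's Harnack inequality \cite{Wang}, both valid under nonnegative Ricci curvature; see \cite[Thms.~3.2.4 and 5.6.1]{BGL}.

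For Theorem~\ref{thm:upper}, the Harnack inequality converts a very small $L^2$ error into control on most caps. For Theorem~\ref{thm:depth}, the two extra neurons switch a polynomial off wherever one of its derivatives is large. Cutoffs of this kind appear in work on polynomial threshold functions \cite{KM}.

\section{Sharpness and scope}\label{sec:scope}

\paragraph{The exponents.} Corollary~\ref{cor:radius} determines the exponent of $d$ in $\log m$, but not the lower-order factors. The variance $v_0$ that our proof gives is very small. It must depend on $A$. Indeed, $\Pi_{\le D}f$ with $D$ constant has a Lipschitz constant polynomial in $d$, and by Lemma~\ref{lem:relu} so does an accurate network of polynomial width.

\paragraph{Depth.} As in \cite{BLN,Shmalo}, the output of the network is a linear combination of its neurons. Theorem~\ref{thm:depth} shows that this is essential. We make no claim about networks followed by an output nonlinearity, or about the sign of the output.

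\paragraph{Activation.} The class $\RR_m$ contains every expansion $\sum_{i\le m}c_i\,\mathsf k(\inn{x_i}{x})$ in a bounded inner-product kernel, including radial kernels on the sphere. So Theorem~\ref{thm:main} also applies to such kernel methods trained on $m$ examples, with any loss and any regularization. Corollary~\ref{cor:sample} is stated for ReLU because it uses the entropy bound of \cite{Shmalo}.

\paragraph{Gaussian inputs.} Let $x\sim N(0,I_d/d)$, with label $f(x/\|x\|)$, and suppose that a sum $F$ of $m$ locally bounded ridge functions has mean squared error at most $v-2/d$. Given $\|x\|$, the improvement over the zero predictor is at most $1$. Also $\|x\|\notin[\frac12,2]$ has exponentially small probability. So for large $d$ the improvement is at least $1/d$ on some sphere of radius in $[\frac12,2]$. For $m$ as in Theorem~\ref{thm:main}, the Lipschitz constant of $F$ on the ball of radius $2$ is therefore at least $d^A/2$.

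\paragraph{Which targets.} Theorems~\ref{thm:upper} and \ref{thm:depth} hold for all regular targets. Theorem~\ref{thm:main} cannot, since a single clipped neuron is a regular target. Our hard target is built from random rotations, and we do not characterize the hard targets.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:intro}}

\phantomsection\begin{proof}[Proof of Theorem~\textup{\ref{thm:main}}]\label{proof:main}
Take $f$ from \eqref{eq:target}; Lemma~\ref{lem:target} gives its regularity, mean and variance. The hypothesis on $F$ gives $\|F\|_2\le2$ and, on expanding the square, $\inn Ff\ge1/(2d)$. Let $E=\{|F|>3d^A\}$. By Proposition~\ref{prop:corr},
\[
\tfrac12d^{A+1}\le3d^A+6+2^{\ell+1}\mu(E)^{1/2}.
\]
For large $d$ this forces $\mu(E)\ge4^{-\ell}$.

We finish by concentration, as in \cite{MDM}. The Euclidean distance $\phi(x)$ from $x$ to $E$ is $1$-Lipschitz and vanishes on $E$. So \eqref{eq:levy} gives first $\EE\phi\le C\sqrt{\ell/d}$, and then $\phi<C'\sqrt{\ell/d}$ outside a set of measure $e^{-\ell}$, with $C'$ absolute. Since $\ell\le d^\eta\log m$, this distance is at most $d^\eta\sqrt{(\log m)/d}$ for large $d$.

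By Chebyshev's inequality, $|F(x)|\le d\le d^A$ outside a set of measure $4/d^2$. Since $\ell\ge d^{2/J}\log2$, the two exceptional sets have total measure at most $1/d$. Every other $x$ has a point $x'\in E$ within the stated distance, and $|F(x')-F(x)|\ge2d^A$. The bound on $\Lip(F)$ follows from $\|x-x'\|\le2$.
\end{proof}

\phantomsection\begin{proof}[Proof of Theorem~\textup{\ref{thm:upper}}]\label{proof:upper}
Put $t=\eps^2/(32d)$ and $D=\lceil C\eps^{-4}(1+r^2d)\rceil$, with $C$ large. Let $p=\Pi_{\le D}H_{2t}f$. Since $(1-e^{-u})^2\le u$,
\[
\|f-H_{2t}f\|_2^2\le2t\,\EE\|\nabla f\|^2\le\eps^2/16 .
\]
Moreover $|H_{2t}f|\le1$, and $\|\nabla H_{2t}f\|\le\sqrt d$ by \eqref{eq:heat}.

The remainder is $e=H_{2t}f-p=H_tR$, where $R=\Pi_{>D}H_tf$. Put $\phi=|R|+\|\nabla R\|/\sqrt d$. The harmonic expansion gives $\|\phi\|_2\le2e^{-tDd}$, and \eqref{eq:heat} gives $|e|+\|\nabla e\|/\sqrt d\le H_t\phi$. By the Harnack inequality,
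\[
\int\sup_{\operatorname{dist}(x,x')\le\pi r}(H_t\phi)^2(x')\,\mu(dx)\le4\exp\Bigl(\frac{16\pi^2r^2d}{\eps^2}-\frac{\eps^2D}{16}\Bigr)\le\frac{\eps^3}{100}.
\]
In particular $\|e\|_2\le\eps/10$. By Markov's inequality, the supremum is at most $1/100$ for $x$ outside a set of measure $\eps$. For such $x$ we have $|p|\le1.1$ and $\|\nabla p\|\le1.1\sqrt d$ on the geodesic ball of radius $\pi r$ about $x$.

That ball contains a shortest geodesic between any two points of $B(x,r)$, and geodesic distance is at most $\pi/2$ times Euclidean distance. So $\Lip_{B(x,r)}(p)\le1.75\sqrt d$. Apply Lemma~\ref{lem:relu} with $\alpha=\eps/4$, noting that $\|p\|_1\le1$. The resulting network has all the stated properties.
\end{proof}

\phantomsection\begin{proof}[Proof of Corollary~\textup{\ref{cor:radius}}]\label{proof:radius}
For $\eps\le\frac12$, Theorem~\ref{thm:upper} gives $\log M_d(\eps)\le C\eps^{-4}d^{2\alpha}\log d$, which proves the upper bound.

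For the lower bound we may assume $\eta<2\alpha$. Apply Theorem~\ref{thm:main} with $\eta/2$ in place of $\eta$, and let $\eps^2\le v_0/2$. If $m\le\exp(d^{2\alpha-\eta})$, the perturbation radius there is at most $r\le1$. So every $F\in\RR_m$ with $\|F-f\|_2\le\eps$ has $\Lip_{B(x,r)}(F)\ge2d^A$ for $x$ outside a set of measure $1/d$.
\end{proof}

\phantomsection\begin{proof}[Proof of Theorem~\textup{\ref{thm:depth}}]\label{proof:depth}
Let $D=\lceil64/\eps^2\rceil$ and $p=\Pi_{\le D}f$. Then $\|p\|_2\le1$ and $\|f-p\|_2^2\le d/(Dd)\le\eps^2/64$. Extend $p$ to a harmonic polynomial on $\R^d$. In this proof $\nabla$ is the Euclidean gradient, and $\|\nabla^ip\|$ is the Frobenius norm of the $i$th derivative.

\emph{A gauge for the derivatives.} A homogeneous harmonic polynomial $Y$ of degree $j$ satisfies $\int\|\nabla Y\|^2d\mu=j(2j+d-2)\|Y\|_2^2$. Derivatives of harmonic polynomials are harmonic, and different degrees are orthogonal. So with $\Lambda^2=D(2D+d)$ we get $\int\|\nabla^ip\|^2d\mu\le\Lambda^{2i}$ for all $i$. The polynomial
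\[
S=\sum_{i=0}^D\Lambda^{-2i}\|\nabla^ip\|^2
\]
has degree at most $2D$, and $\|S\|_1\le D+1$. Pointwise,
\begin{equation}\label{eq:gauge}
|p|\le\sqrt S,\qquad\|\nabla p\|\le\Lambda\sqrt S,\qquad\|\nabla S\|\le2\sum_{i<D}\Lambda^{-2i}\|\nabla^ip\|\,\|\nabla^{i+1}p\|\le2\Lambda S .
\end{equation}

\emph{The network.} Let $\tilde p$ and $\tilde S$ be given by Lemma~\ref{lem:relu} with $\alpha=\eps/8$. Their neurons form the first hidden layer. Put $b=4(D+3)/\eps^2$ and
\[
F=\tfrac12\relu(b-\tilde S+\tilde p)-\tfrac12\relu(b-\tilde S-\tilde p).
\]

\emph{Accuracy.} The value of $F$ lies between $0$ and $\tilde p$, and equals $\tilde p$ outside $E=\{\tilde S+|\tilde p|>b\}$. Markov's inequality gives $\mu(E)\le(D+3)/b=\eps^2/4$. Since $|f|\le1$,
\[
\|F-f\|_2\le\|\tilde p-f\|_2+\|\tilde p\,1_E\|_2\le2\|\tilde p-f\|_2+\mu(E)^{1/2}\le\eps .
\]

\emph{Robustness.} On the open set $\{S>2b+4\}$ we have $\tilde S-|\tilde p|\ge S-\sqrt S-1>b$, so $F=0$ there. On its complement, \eqref{eq:gauge} bounds the derivative of $F$ along any unit-speed geodesic, almost everywhere, by $2\Lambda S+\Lambda\sqrt S+2\alpha\le C\Lambda b$. Hence $\Lip(F)\le C\Lambda b\le C\eps^{-6}\sqrt d$.
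\end{proof}

\phantomsection\begin{proof}[Proof of Corollary~\textup{\ref{cor:sample}}]\label{proof:sample}
Let $L$ be the claimed lower bound. Let $\mathcal A$ be the set of ReLU networks $F\in\NN_m$ with $\Lip(F)\le L$ and $\|F\|_\infty\le2+4L$. By \cite[Prop.~4.1]{Shmalo}, there is an $(\eps/32)$-net $\mathcal S\subset\mathcal A$ of $\mathcal A$ in the supremum norm with
\[
\log|\mathcal S|\le Cmd\log\bigl(Cmd(2+L)/\eps\bigr).
\]
Consider the events
\begin{gather*}
\frac1n\sum_iy_i^2\ge v-\frac\eps2,\qquad\Bigl|\frac1n\sum_iy_i\Bigr|\le\sqrt{\frac{2\log(8/\delta)}n},\\
\frac1n\sum_iy_i\bigl(G(x_i)-\EE G\bigr)\le\inn Gf+\frac\eps{32}\quad\text{for all }G\in\mathcal S .
\end{gather*}
By Hoeffding's inequality, each of the first two fails with probability at most $\delta/4$. In the third, the summands have mean $\inn Gf$, because $\EE f=0$. By \eqref{eq:levy} their sub-Gaussian norm is at most $CL/\sqrt d$. So the third event fails with probability at most $|\mathcal S|\exp(-c'nd\eps^2/L^2)$, with $c'$ absolute. This is at most $\delta/4$ when the constant $c$ in $L$ is small enough.

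Suppose that all three events hold, and that $F$ fits as in the statement with $\Lip(F)\le L$. Some $i$ has $|F(x_i)-y_i|\le1$, so $F\in\mathcal A$. Expanding the training error and using the first event gives $\frac1n\sum_iy_iF(x_i)\ge\eps/4$. If $G\in\mathcal S$ is within $\eps/32$ of $F$, then
\[
\frac\eps4\le\frac\eps{32}+\inn Gf+\frac\eps{32}+(2+4L)\sqrt{\frac{2\log(8/\delta)}n}.
\]
The last term is at most $\eps/32$, by the definition of $L$ and the assumption on $n$. So $\inn Gf\ge\eps/8\ge1/(8d)$. But $G\in\RR_{m+1}$ and $\|G\|_\infty\le6d^A$, so Proposition~\ref{prop:corr} gives $\inn Gf\le24/d^2$. For large $d$ this is a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cube}}

\phantomsection\begin{proof}[Proof of Theorem~\textup{\ref{thm:cube}}]\label{proof:cube}
Put $k=\lceil5(B+2)/\delta\rceil$ and $R=\lceil2/\delta\rceil$. Start from $h_0(w)=w_1$, for which $W_1(h_0)=1$. Apply Lemma~\ref{lem:survive} $R$ times. This gives operators $P_1,\dots,P_R$ of the form \eqref{eq:P}, each with a spreading matrix, and functions $h_i=P_i^*h_{i-1}$. Each $h_i$ has mean zero and takes values in $[-1,1]$. The function $h=h_R$ satisfies $W_D(h)\ge\beta$, where $D=k^R$ and $\beta>0$ does not depend on $\ell$.

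Let $\deg\Phi\le\ell^{1-\delta}$, and let $\widetilde P_i$ be given by Lemma~\ref{lem:contract}. The function $\widetilde P_1\cdots\widetilde P_R\Phi$ has degree at most $\ell^{1-\delta-R\delta/2}<1$. It is therefore constant, and orthogonal to $h_0$.

For large $\ell$ we have $\|P_i-\widetilde P_i\|_{\infty\to\infty}\le\tau:=2C_k\ell^{-B-1}$, while $\|P_i\|_{\infty\to\infty}=1$. Hence
\begin{align*}
|\EE[h\Phi]|&=\bigl|\EE\bigl[h_0\,(P_1\cdots P_R-\widetilde P_1\cdots\widetilde P_R)\Phi\bigr]\bigr|\\
&\le\bigl((1+\tau)^R-1\bigr)\|\Phi\|_\infty\le\ell^{-B}\|\Phi\|_\infty .\qedhere
\end{align*}
\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:hole}}]\label{proof:hole}
Fix a real Schwartz function $V$ on $\R^2$ whose Fourier transform equals $1$ on the unit disk. Put $V_\theta(x)=\theta^2V(\theta x)$ and
\[
\nu(x)=\int V_\theta(x-y)g(y)\,\gamma(dy),\qquad\kappa=g\gamma-\nu\,dx .
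\]
Then $\hat\kappa=\widehat{g\gamma}\,(1-\hat V_\theta)$ vanishes for $\|\xi\|\le\theta$.

Expand $y\mapsto V_\theta(x-y)$ about $y=0$. Its Taylor polynomial of degree $k-1$ integrates to zero against $g\gamma$. The derivatives of $V_\theta$ of order $k$ have $L^1$ norm at most $C_k'\theta^k$. So, by the integral form of the remainder, the remainder has $L^1(dx)$ norm at most $C_k''\theta^k\|y\|^k$. Integrating over $y$ gives $\int|\nu|\,dx\le C_k\theta^k$.
\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:spread}}]\label{proof:spread}
The case $\zeta=0$ is trivial. Fix an integer $1\le s\le\ell^{1-\delta}$, a nonzero $\zeta$ with at most $s$ nonzero entries, and a set $T\subset\{1,\dots,\ell\}$ of size $s$. The vector $\xi/\|\zeta\|$ is uniform on $\mathbb S^{2\ell-1}$, and $\|\zeta\|^2\le s$. On that sphere, the norm of the projection to the components in $T$ is $1$-Lipschitz, with mean at most $\sqrt{s/\ell}$. By \eqref{eq:levy}, for a suitable absolute $C$,
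\begin{equation}\label{eq:rip}
\sum_{a\in T}\|\xi_a\|^2\le\frac{Cs^2\log\ell}{\ell}
\end{equation}
with probability at least $1-\ell^{-5s}$. For each $s$ there are at most $(2\ell+1)^s\ell^s\le\ell^{3s}$ pairs $(\zeta,T)$. So with probability $1-o(1)$, \eqref{eq:rip} holds for all $s,\zeta,T$ at once.

On this event, suppose that exactly $t$ components of $\xi$ have norm greater than $\ell^{-\delta/5}$. Choose $T$ to contain $\min(t,s)$ of them. By \eqref{eq:rip} and $s\le\ell^{1-\delta}$,
\[
\min(t,s)\le Cs\,\ell^{-3\delta/5}\log\ell\le s\ell^{-\delta/2}<s
\]
for large $\ell$. Hence $t\le s\ell^{-\delta/2}$.
\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:contract}}]\label{proof:contract}
Take $\kappa$ from Lemma~\ref{lem:hole} with $\theta=\ell^{-\delta/5}$, and define
\[
(\widetilde P\Phi)(w)=\int\Phi\bigl(\sin(\lambda Uy)\bigr)\prod_{a=1}^\ell(\gamma+w_a\kappa)(dy_a).
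\]
Each factor differs from the probability measure $(1+w_ag)\gamma$ by at most $C_k\theta^k$ in total variation. So the two product measures differ by at most $(1+C_k\theta^k)^\ell-1$. The integrand is bounded by $\|\Phi\|_\infty$, which proves the norm bound.

Let $s=\deg\Phi$. Writing each sine as a difference of exponentials gives
\[
\Phi\bigl(\sin(\lambda Uy)\bigr)=\sum_\zeta c_\zeta\,e^{i\lambda\inn{U^\top\zeta}{y}},
\]
where $\zeta\in\{-1,0,1\}^\ell$ has at most $s$ nonzero entries. Hence
\[
(\widetilde P\Phi)(w)=\sum_\zeta c_\zeta\prod_{a=1}^\ell\bigl(\hat\gamma(\lambda\xi_a)+w_a\hat\kappa(\lambda\xi_a)\bigr),\qquad\xi=U^\top\zeta .
\]
Since $\lambda\le1$, the $a$th factor depends on $w_a$ only if $\|\xi_a\|>\theta$. As $U$ is spreading, each product has at most $s\ell^{-\delta/2}$ such factors.
\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:survive}}]\label{proof:survive}
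In this proof, inner products and norms of functions of $y$ refer to $\gamma^{\otimes\ell}$. Put $K=kD$, $z=Uy$ and $H(y)=h(g(y_1),\dots,g(y_\ell))$, so that $|H|\le1$. By \eqref{eq:ext} and \eqref{eq:P},
\begin{equation}\label{eq:coef}
\widehat{P^*h}(S)=\EE[h\,P\chi_S]=\Bigl\langle H,\prod_{j\in S}\sin(\lambda z_j)\Bigr\rangle .
\end{equation}

\emph{Step 1 (harmonic weight).} Let $\HH$ be the space of homogeneous harmonic polynomials of degree $K$ on $\R^{2\ell}$, and let $\Pi$ be the orthogonal projection onto $\HH$. The function $Y(y)=\|y\|^kg(y)$ is a homogeneous harmonic polynomial of degree $k$ on $\R^2$. Therefore
\[
Q(y)=\sum_{|S|=D}\hat h(S)\prod_{a\in S}Y(y_a)
\]
belongs to $\HH$. Both $g$ and $Y$ have mean zero. So, with $b_1=\int gY\,d\gamma>0$ and $b_2=\int Y^2d\gamma$, we have $\inn HQ=b_1^DW_D(h)$ and $\|Q\|^2=b_2^DW_D(h)$. It follows that
\[
\|\Pi H\|^2\ge(b_1^2/b_2)^D\beta=:\beta_1 .
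\]

\emph{Step 2 (rotation).} Let $U$ be random as in Lemma~\ref{lem:spread}. For $S\subset\{1,\dots,\ell\}$ with $|S|=K$, the monomials $z^S=\prod_{j\in S}z_j$ are orthonormal elements of $\HH$. Hence
\[
X:=\sum_{|S|=K}\inn H{z^S}^2\le\|\Pi H\|^2 .
\]
The group $O(2\ell)$ acts irreducibly on $\HH$, and each $z^S$ is a Haar-random rotation of a fixed unit vector of $\HH$. By Schur's lemma, for large $\ell$,
\[
\EE_UX=\frac{\binom\ell K}{\dim\HH}\,\|\Pi H\|^2\ge\frac{\binom\ell K}{\binom{2\ell+K-1}K}\,\|\Pi H\|^2\ge3^{-K}\|\Pi H\|^2 .
\]
So $X\ge\frac12\,3^{-K}\beta_1=:\beta_2$ with probability at least $\frac12\,3^{-K}$. This probability does not depend on $\ell$ or $h$. By Lemma~\ref{lem:spread}, for large $\ell$ some spreading $U$ has $X\ge\beta_2$.

\emph{Step 3 (linearizing the sine).} For $|S|=K$ put $R_S=\lambda^{-K}\prod_{j\in S}\sin(\lambda z_j)-z^S$. The $z_j$ are independent standard Gaussians, and $R_S$ is odd in $z_j$ for $j\in S$ and does not depend on the other $z_j$. So the $R_S$ are pairwise orthogonal. Their common norm $\omega_K(\lambda)$ depends only on $K$ and $\lambda$, and tends to $0$ with $\lambda$ by dominated convergence. Choose $\lambda$ so that $\omega_K(\lambda)\le\frac12\sqrt{\beta_2}$.

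Bessel's inequality gives $\sum_S\inn H{R_S}^2\le\omega_K(\lambda)^2$. By \eqref{eq:coef} and the triangle inequality,
\[
W_K(P^*h)^{1/2}\ge\lambda^K\bigl(\sqrt X-\omega_K(\lambda)\bigr)\ge\tfrac12\lambda^K\sqrt{\beta_2}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:sphere}}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:smooth}}]\label{proof:smooth}
Fix $x$, and let $y$ have law $c_N(1+\inn xy)^N\mu(dy)$. Then $\|x-y\|^2/4=(1-\inn xy)/2$ has the beta distribution with parameters $\frac{d-1}2$ and $N+\frac{d-1}2$. So $\EE\|x-y\|^2=2(d-1)/(N+d-1)\le2d/N$, which gives the first claim.

For a ridge function $F=G(\inn u\cdot)$, the integral defining $K_NF$ is a polynomial on $\R^d$ of degree at most $N$. It is invariant under all orthogonal maps that fix $u$, so it is a polynomial in $\inn ux$ and $\|x\|^2$. On the sphere it is therefore a polynomial in $\inn ux$ of degree at most $N$. Sum over the $m$ terms.
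\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:degree}}]\label{proof:degree}
We have $\hat\Psi(S)=\int FG\prod_{a\in S}q_a\,d\mu$. Condition on the coordinates outside the block and on the absolute values of those inside it. What remains are the sign vectors $e,e'\in\{-1,1\}^{2\ell}$ of $(s_i)$ and $(t_i)$, which are independent and uniform. Under this conditioning $G$ is constant, and
\[
q_a=\sum_{i\in\{2a-1,2a\}}\alpha_ie_ie_i',\qquad|\alpha_i|\le\tfrac14 .
\]
The function $F$ becomes a matrix $M(e,e')$. Each ridge term has the form $p(\phi(e)+\phi'(e'))$ with $\deg p\le N$. Expanding in powers of $\phi(e)$ shows that it has rank at most $N+1$. So $\operatorname{rank}M\le m(N+1)$.

The matrix of Fourier coefficients $\hat M(I,I')=\EE[M\chi_I(e)\chi_{I'}(e')]$ has the same rank, and its Frobenius norm is $(\EE M^2)^{1/2}$. The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm. Hence
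\[
\sum_I|\hat M(I,I)|\le\sqrt{m(N+1)}\,(\EE M^2)^{1/2}.
\]
Expanding the product of features gives
\[
\Bigl|\EE\Bigl[M\prod_{a\in S}q_a\Bigr]\Bigr|\le4^{-|S|}\sum_I|\hat M(I,I)|,
\]
where $I$ now ranges over the sets formed by choosing one element of $\{2a-1,2a\}$ for each $a\in S$. Each such $I$ determines $S$. So the sum of the left side over $|S|>s$ is at most $4^{-s}\sqrt{m(N+1)}\,(\EE M^2)^{1/2}$. Average over the conditioning, using $|G|\le1$ and Jensen's inequality.
\end{proof}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:target}}]\label{proof:target}
Let $H=h_1\otimes\dots\otimes h_J$, a function with values in $[-1,1]$ on the cube of dimension $\sum_j\ell_j$. Let $q$ be the list of all features, so that $f=H(q)$ and $|f|\le1$.

\emph{Lipschitz constant.} Let $z$ have all coordinates in $[-\frac12,\frac12]$, and let $w$ have independent signs with means $z_a$. By multilinearity, the coefficient of $H(w)$ along the normalized variable $(w_a-z_a)/\sqrt{1-z_a^2}$ is $\sqrt{1-z_a^2}\,\partial_aH(z)$. Bessel's inequality gives $\sum_a(\partial_aH(z))^2\le\frac43$. The features depend on disjoint sets of coordinates, and $\|\nabla q_a\|^2\le d/8$ on $\R^d$. So $\|\nabla f\|^2\le d/6$ on $\R^d$.

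\emph{Mean and variance.} By the sign symmetries of $\mu$, the products $\prod_{a\in S}q_a$ are orthogonal for distinct $S$. Hence $\EE f=\hat H(\emptyset)=0$ and
\[
\EE f^2=\sum_S\hat H(S)^2\,\EE\prod_{a\in S}q_a^2 .
\]
With $D$ and $\beta$ from Theorem~\ref{thm:cube}, we have $W_{JD}(H)\ge\beta^J$. For $|S|=JD$ the last expectation does not depend on $S$. Any fixed number of coordinates of $\sqrt d\,x$ converge in law to independent standard Gaussians, so this expectation has a positive limit as $d\to\infty$. The variance bound follows.
\end{proof}

\phantomsection\begin{proof}[Proof of Proposition~\textup{\ref{prop:corr}}]\label{proof:corr}
\emph{Step 1 (choice of block).} Let $j$ be least with $\ell_j\ge d^{2/J}\log m$, and put $\ell=\ell_j$. Such a $j$ exists because $d^{2/J}\log m\le d^{1-\eta/2}\le\ell_J$. For large $d$ we have $j\ge2$, so
\[
\ell\le2d^{1/J}\ell_{j-1}\le2d^{3/J}\log m\le d^\eta\log m .
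\]
Put $s=\ell^{1-1/J}$, so that $s\ge d^{1/J}\log m$. Put $\tau=d^{-A-2}$ and $N=\lceil2d^2/\tau^2\rceil$. Since $N$ is polynomial in $d$, $m\ge2$ and $\ell\ge d^{1/(2J)}$, for large $d$ we have
\begin{equation}\label{eq:small}
4^{-s}\sqrt{m(N+1)}\le\tau,\qquad\ell^{-B}\le\tau .
\end{equation}

\emph{Step 2 (passing to the cube).} By self-adjointness and Lemma~\ref{lem:smooth},
\[
|\inn Ff-\inn{K_NF}f|=|\inn F{f-K_Nf}|\le\tau\|F\|_2 .
\]
Let $G$ be the product of the factors in \eqref{eq:target} other than the $j$th. Using the densities $\rho_w$ of the $j$th block, define
\[
\Psi(w)=\int(K_NF)\,G\,\rho_w\,d\mu .
\]
By \eqref{eq:ext}, $\inn{K_NF}f=\EE[h_j\Psi]$.

\emph{Step 3 (size of $\Psi$).} The function $K_N\rho_w$ is a probability density bounded by $2^\ell$. So
\begin{equation}\label{eq:size}
|\Psi(w)|\le\int|F|\,K_N\rho_w\,d\mu\le T+2^\ell\|F\|_2\,\mu(|F|>T)^{1/2}.
\end{equation}

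\emph{Step 4 (degree of $\Psi$).} Let $\Phi$ be the part of $\Psi$ of degree at most $s$. Lemmas~\ref{lem:smooth} and \ref{lem:degree}, together with \eqref{eq:small} and $\|K_NF\|_2\le\|F\|_2$, give $\|\Psi-\Phi\|_\infty\le\tau\|F\|_2$. By Theorem~\ref{thm:cube},
\[
|\EE[h_j\Psi]|\le\tau\|\Phi\|_\infty+\tau\|F\|_2\le\tau\bigl(\|\Psi\|_\infty+2\|F\|_2\bigr).
\]
Combining this with Step 2 and \eqref{eq:size} proves the inequality. For the last assertion take $T=\|F\|_\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\phantomsection\begin{proof}[Proof of Lemma~\textup{\ref{lem:relu}}]\label{proof:relu}
The space of polynomials of degree at most $D$ on the sphere has dimension $M\le(d+1)^D$. Its reproducing kernel is $Z(\inn xy)$, where $Z$ is a polynomial of degree at most $D$ with $|Z|\le M$ on $[-1,1]$. Since $p(x)=\int p(y)Z(\inn xy)\,\mu(dy)$, Carath\'eodory's theorem gives
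\[
p(x)=\sum_{i=1}^{M+1}c_iZ(\inn{u_i}x),\qquad u_i\in\Sd,\quad\sum_i|c_i|\le\|p\|_1 .
\]
Markov's inequality for polynomials gives $|Z''|\le D^4M$ on $[-1,1]$. Let $\tilde Z$ be the piecewise-linear interpolant of $Z$ on $N$ equal intervals. On $[-1,1]$ it is a constant plus a combination of $N$ ReLU units. Both the supremum and the Lipschitz constant of $Z-\tilde Z$ are at most $4D^4M/N$. Take $N=\lceil8D^4M(1+\|p\|_1)/\alpha\rceil$ and $F(x)=\sum_ic_i\tilde Z(\inn{u_i}x)$.
\end{proof}

\end{document}
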